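# The Trade-off between Spare Processors and Energy in Online Power Management without Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online power management for $k$ labelled streams of jobs with hard deadlines, each of which fits on one processor, when $k+s$ processors are available. Energy is compared with the best offline schedule that gives every stream its own processor. Chen, Kao, Lee, Rutter and Wagner obtained the factor $4\lceil k/s\rceil$, and we examine how far it can be improved. Let $\mu$ be $k/s$ times the ratio of standby power to busy power, and assume $\mu\ge1$.

First, we show that if a started job is bound to its processor, then no algorithm, even a randomized one, has a factor below $\mu/4$. Then we give a randomized algorithm with factor $\mu/4+O(\mu^{3/4})$ against an oblivious adversary, so the constant $1/4$ is optimal as $\mu\to\infty$. Deterministic algorithms are strictly worse for large $\mu$: their best factor lies between $(0.472-o(1))\mu$ and $(1+o(1))\mu$. Finally, we show that the binding of jobs causes this linear growth. With free migration, the optimal factor is $(1+o(1))\sqrt{\mu/6}$.

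## 1 Introduction

An idle processor saves energy by powering down, but waking it has a fixed cost. A scheduler therefore wants to postpone jobs and execute them in batches. With hard deadlines this is risky, because the capacity reserved for a postponed job may be claimed by a job that has not yet arrived. Spare processors insure against this risk, and it is natural to ask how much energy each of them saves.

When the busy periods are given, deciding when to power down is the ski-rental problem [11], which Augustine et al. [2] extended to several sleep states. When the jobs must also be scheduled, the offline problem is solvable in polynomial time on one processor [3] and has a constant-factor approximation on several [1]. Irani et al. [10] introduced online procrastination for a processor of variable speed.

Chen et al. [5, 6] studied the online problem at fixed speed. For one stream of jobs that fits on one processor, they gave a $4$-competitive algorithm using two processors and a lower bound of $2.06$. Liang et al. [12] improved these bounds to $3$ and $2.1$. For $k$ such streams and $k+s$ processors, Chen et al. obtained the factor $4\lceil k/s\rceil$. The conference version [6] specifies that this factor is relative to schedules with a separate processor for each stream. We know of no published improvement of this trade-off, and of no published lower bound for it that grows with $k/s$.

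Two related results concern an unlimited supply of processors. Bidlingmaier [4] reduced online energy minimization with migration to online machine minimization. Chen, Megow and Schewior [7] showed that forbidding migration makes online machine minimization much harder.

**Our Focus and Contribution.** We determine the order of the trade-off of Chen et al., and its leading constant for randomized algorithms. Let $\psi_\sigma\le\psi_b$ be the standby and busy powers, and put
$$\mu=\frac{\psi_\sigma}{\psi_b}\cdot\frac ks .$$
The following bounds hold for $\mu\ge1$, arbitrary real job parameters and the benchmark of [6]. Randomized algorithms face an oblivious adversary and may never miss a deadline.

| Model | Lower bound | Upper bound |
|---|---|---|
| No migration, randomized | $\mu/4$ | $\mu/4+O(\mu^{3/4})$ |
| No migration, deterministic | $0.472\mu-O(\mu^{2/3})$ | $\mu+O(\sqrt\mu)$ |
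| Restarts allowed | $\sqrt{\mu/6}-O(1)$ | $O(\sqrt\mu)$ |
| Free migration | $\sqrt{\mu/6}-O(1)$ | $\sqrt{\mu/6}+O(\mu^{1/4})$ |

The first two rows are the main results. For $\psi_\sigma=\psi_b$ and $k/s\to\infty$, they show that the factor of Chen et al. has the right order and that randomization improves it by exactly a factor of $16$. Deterministic algorithms can improve it by a factor of at least $4$ and at most $8.5$. We do not determine their exact constant.

The last two rows locate the cause of the linear growth. Their lower bounds hold for randomized algorithms, and their upper bounds are deterministic. The longer proofs are given in the appendix.

## 2 Notations and Problem Definition

**The Jobs.** A job $j=(a_j,d_j,c_j)$ has an arrival time, a deadline and a positive execution time. It is *urgent* if $c_j=d_j-a_j$. The input is a finite set of jobs, each labelled with one of $k$ streams. We write $W_i$ for the total execution time, or *work*, of stream $i$, and $W=\sum_iW_i$.

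**Energy Consumption.** There are $k+s$ processors, where $s\ge1$, and all are initially off. A wake-up costs $E_w>0$. A processor that is on consumes $\psi_b$ per unit of time when busy and $\psi_\sigma$ in standby, where $0<\psi_\sigma\le\psi_b$. We choose units so that $E_w=\psi_\sigma=1$ and write $\beta=\psi_b\ge1$. Thus $\mu=k/(\beta s)$. We assume $\mu\ge1$ throughout, and all constants hidden in $O(\cdot)$ are absolute.

**Job Scheduling.** Preemption is free. A job may be assigned to any processor, but except in §4.3, it is executed on that processor only. A processor *holds* a job if it has started the job and not finished it.

Let $\mathrm{OPT}_i$ be the least energy of a one-processor schedule for stream $i$. The benchmark is $\mathrm{DED}=\sum_i\mathrm{OPT}_i$, the cost of dedicated processors. Note that $\beta W\le\mathrm{DED}$.

**Definition 1.** An online algorithm learns each job and its label on arrival. It must meet all deadlines on every input whose streams satisfy Condition (1) below, for every outcome of its random choices. It is *$\rho$-competitive* if its expected energy is at most $\rho\cdot\mathrm{DED}$ on every such input.

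Our lower bounds also apply against an offline optimum that may pool the streams. Our upper bounds are claimed only against $\mathrm{DED}$.

**The Schedulability of the Jobs.**

**Lemma 1** ([8, 9]). *A set of jobs can be scheduled on one processor if and only if*
$$\sum_{j:\ \ell\le a_j,\ d_j\le r}c_j\le r-\ell\qquad\text{for all }\ell<r. \tag{1}$$
*In that case the earliest-deadline-first (EDF) rule meets all deadlines.*

Every subset of a stream also satisfies (1). The *EDF schedule* of a stream executes it on an imaginary private processor that never idles while work is pending.

## 3 Problem Lower Bound

Both bounds in this section rest on a threat that the adversary never has to carry out.

**Lemma 2.** *Let $t<d$. Suppose that every stream, restricted to its jobs arriving before $t$, still satisfies (1) when the urgent job $(t,d,d-t)$ is added. Then at time $t$ at most $s$ processors hold a job with deadline at most $d$.*

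*Proof.* Replace the remaining input by these $k$ urgent jobs. This does not change the schedule before $t$. The urgent jobs occupy $k$ distinct processors throughout $[t,d]$, so none of these processors can hold another job that is due by $d$. ∎

The hypothesis holds in particular when all EDF schedules are idle. At such times the algorithm can execute at most $s$ jobs at once, however many it has postponed.

**Theorem 3.** *Without migration, every online algorithm, deterministic or randomized, has competitive factor at least $\mu/4$.*

*Proof.* Let $c=2s/k$ and $d=n(1+2c)$. Divide $[0,d]$ into $n$ blocks, each a *gap* of length $1$ followed by a *burst* of length $c$, and a final *tail* of length $nc$. At the start of each burst, every stream releases a job with execution time $c$ and deadline $d$. The total work is $2sn$. Each stream can be executed consecutively in the tail, so $\mathrm{DED}\le k+2\beta sn$.

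Fix the random choices of the algorithm. Let $p_m$ be the number of processors that are on at some time in burst $m$. By Lemma 2, at most $s$ processors are busy at any time outside the bursts. Hence
$$2sn\le c\sum_mp_m+sn(1+c),\qquad\text{that is,}\qquad \sum_mp_m\ge \frac{nk}{2}-sn .$$

A processor counted in $p_m$ is either woken in block $m$ or is on throughout the gap of that block. In both cases it costs at least $1$. Moreover, at most $sn$ work is executed in the gaps, and the remaining work costs at least $sn$ in addition. The energy is therefore at least $nk/2$. As $n\to\infty$, the ratio of this bound to $k+2\beta sn$ tends to $\mu/4$. ∎

Against a deterministic algorithm, the adversary can also tie up processors with short jobs just before it releases longer ones. Put
$$\varepsilon=(s/k)^{1/3},\qquad f=1-4^{-1/3},\qquad C=\frac{\varepsilon s}{3k}.$$
We may assume that $\varepsilon$ is below a small constant, since otherwise $\mu$ is bounded and Theorem 5 below is trivial. The basic operation is the bisection adversary familiar from learning a threshold [13]. It uses time differences that are exponentially small in $k$.

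**Definition 2.** A *wave* has a start $t$, a size $c$, a spacing $\gamma\le\varepsilon c/k$, a deadline and a list of streams. It maintains an interval $I$, initially $(t+c-\gamma,\,t+c)$. At time $t+(i-1)\gamma$, the $i$-th stream releases a job $j$ whose *natural end* $a_j+c_j$ is the midpoint of $I$.

If by time $t+i\gamma$ the algorithm has executed part of $j$ on an unmarked processor, then $j$ is *taken*, that processor is *marked*, and $I$ is replaced by its left half. Otherwise $I$ is replaced by its right half.

All execution times in a wave lie in $[(1-\varepsilon)c,c]$. If the final interval is $(e,e+\delta)$, then taken jobs have natural ends at least $e+\delta$, and the other jobs have natural ends at most $e$.

A *probe* with start $t$ and parameter $d$ clears all marks and proceeds as follows.

1. Run a wave on all streams with start $t$, size $\varepsilon^2C$, spacing $\varepsilon^3C/k$ and deadline $d+3C$. Let its final interval be $(e,e+\delta)$. If at most a fraction $f$ of its jobs is taken, the probe ends at $t+\varepsilon^2C$.
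2. Otherwise run a wave on the streams whose job was not taken, with start $e$, size $\varepsilon C$, spacing $\delta/(k+1)$ and deadline $d+6C$. Let its final interval be $(e',e'+\delta')$. If at most a fraction $f$ of its jobs is taken, the probe ends at $e+\varepsilon C$.
3. Otherwise, at time $t_3=e+k\delta/(k+1)$, each stream whose second job was not taken releases a job with execution time $C$ and deadline $d+3C$. We call these jobs the third wave, with start $t_3$ and size $C$. The probe ends at $e'+C$.

A probe lasts at most $3C$ and releases at most $3C$ work per stream. When it ends, all EDF schedules have completed its jobs.

The adversary fixes a large integer $n$ and runs probes back to back from time $0$. The first probe has $d=n+2$, and $d$ increases by $6C$ from each probe to the next. A *stage* ends with the first probe at whose end at least $3k/4$ distinct processors have been on since the stage began. The adversary then pauses for one unit of time and begins a new stage. It starts no probe at time $n$ or later.

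**Lemma 4.** *Suppose that fewer than $3k/4$ distinct processors are on during a probe. Then during that probe the algorithm executes at most a fraction $f+O(\varepsilon)$ of the work that the probe releases.*

The spare processors must absorb the rest of this work. That limits the work released per stage and gives the following theorem.

**Theorem 5.** *Without migration, every deterministic online algorithm has competitive factor at least $\frac34\,4^{-1/3}\mu-O(\mu^{2/3})$. Here $\frac34\,4^{-1/3}>0.472$.*

## 4 Online Scheduling

As in [5], we split the streams into $s$ groups of at most $r=\lceil k/s\rceil$ streams. Each group has one *spare* processor, and each stream has a *home* processor. Note that
$$rW\le(\mu+1)\,\mathrm{DED}. \tag{2}$$

**Our Main Idea.** A stream may send work to the spare processor at an average rate of $1/r$. Suppose that its home processor is on with probability $x$, and that work is deferred whenever the home processor is off. The stream can then receive work at rate $1/(r(1-x))$. The energy spent per unit of work is about $x(1-x)r\le r/4$, which matches Theorem 3.

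The right value of $x$ is unknown, so we let it grow with a counter of deferred work. A cap on the work deferred at one time protects the deadlines for every outcome of the coins.

### 4.1 Our Algorithm

Algorithm $\mathcal S$ has parameters $T,K,Q\ge1$. Put $u=T/r$ and $H=(K+Q+3)T$. Time is divided into half-open *rounds* of length $T$. Each stream has a buffer and a counter $q$, initially $0$, and is treated as follows.

**(A) At the start of a round.** The stream is *open* with probability $\min\{1,q/Q\}$ and *closed* otherwise.

**(B) On the arrival of a job $j$.** The job is *deferred* to the buffer if all of the following hold:

- the stream is closed;
- $d_j-a_j\ge H$;
- the work deferred by the stream in this round, including $j$, is at most $Ku$.

Otherwise $j$ goes to the home processor, and the stream is open for the rest of the round.

**(C) At the end $t$ of a round.** If $vu$ work was deferred in the round, set $q\leftarrow\max\{0,q+v-1\}$. If the buffer contains at least $u$ work, or a job with deadline less than $t+H$, *flush* it by passing all its jobs to the spare processor.

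**(D) Execution.** The home processor uses EDF and is on exactly when its stream is open or it has unfinished jobs. The spare processor serves jobs first-in-first-out and is on exactly when it has work.

If $K=1$, the counter stays at $0$ and the algorithm is deterministic.

### 4.2 The Analysis

The first lemma charges the actions forced by deadlines to the benchmark. Similar charging arguments for batches appear in [4].

**Lemma 6.** *For rounds of length $T\ge1$ and any $H>0$, each of the following is at most $(H/T+3)\,\mathrm{OPT}_i$:*

*(a) the number of rounds in which stream $i$ releases a job with $d_j-a_j<H$;*

*(b) the number of round ends $t$ at which a buffer contains a job of stream $i$ with deadline less than $t+H$, provided that jobs enter the buffer on arrival and that it is emptied at every such $t$.*

**Lemma 7.** *Algorithm $\mathcal S$ meets all deadlines without migration, for every outcome of its coins.*

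The next lemma uses a quadratic potential, as in the drift-plus-penalty method for queues [15].

**Lemma 8.** *The expected number of rounds in which rule (A) opens stream $i$ is at most $\left(\frac14+\frac K{2Q}\right)W_i/u$.*

*Proof.* Let $\Phi(q)=(q^2+2q)/(2Q)$. Consider a round that starts with counter $q$ and in which the stream releases $wu$ work. The number $w$ does not depend on the coins. We have
$$\Delta\Phi\le\frac qQ(v-1)+\frac{Kv}{2Q}. \tag{3}$$
Indeed, if $q+v\ge1$, then $\Delta\Phi=\frac qQ(v-1)+\frac{v^2-1}{2Q}$, and $v\le K$. Otherwise $\Delta\Phi=-\Phi(q)\le-q/Q$.

Let $x=\min\{1,q/Q\}$. If $q\ge Q$, then $x=1$ and $v=0$, so $x+\Delta\Phi\le0$. If $q<Q$, then $x=q/Q$, and the expectation of $v$ given the past is at most $(1-x)w$. In both cases (3) gives
$$x+\mathbb E[\Delta\Phi]\le x(1-x)w+\frac{Kw}{2Q}\le\Big(\frac14+\frac K{2Q}\Big)w .$$
Sum over the rounds. The potential starts at $0$ and is never negative. ∎

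**Theorem 9.** *Algorithm $\mathcal S$ uses no migration. With $T=K=\mu^{1/4}$ and $Q=\mu^{1/2}$, it is $(\mu/4+O(\mu^{3/4}))$-competitive against an oblivious adversary. With $T=\sqrt\mu$ and $K=Q=1$, it is deterministic and $(\mu+O(\sqrt\mu))$-competitive.*

*Proof.* Feasibility is Lemma 7. Executing the jobs costs $\beta W$.

The spare processors are never in standby and wake at most once per flush. By Lemma 6(b), stream $i$ flushes at most $W_i/u+(H/T+3)\mathrm{OPT}_i$ times.

A home processor wakes or is in standby only in rounds in which its stream is open at some time. It spends at most $T+1$ on this in each such round. There are three reasons for stream $i$ to open.

- Rule (A) opens it. In expectation this accounts for at most $\eta W_i/u$ rounds, where $\eta=\frac14+\frac K{2Q}$ in general and $\eta=0$ if $K=1$.
- More than $Ku$ work arrives in the round. This accounts for at most $W_i/(Ku)$ rounds.
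- A job with $d_j-a_j<H$ arrives. By Lemma 6(a), this accounts for at most $(H/T+3)\mathrm{OPT}_i$ rounds.

Summing over the streams and using (2), the competitive factor is at most
$$1+(\mu+1)\left[\frac1T+\Big(1+\frac1T\Big)\Big(\eta+\frac1K\Big)\right]+(T+2)(K+Q+6).$$
Substituting the two choices of parameters gives the two bounds. ∎

### 4.3 Jobs That May Restart or Migrate

Lemma 2 uses the fact that a started job cannot leave its processor. This is the usual meaning of the non-migrative schedules of [6, 12]. Read literally, however, the feasibility inequality displayed in [5] also permits a *restart*, in which a job loses its progress and is executed from scratch elsewhere. The distinction changes the order of the trade-off.

**Theorem 10.** *If each job may be restarted once, there is a deterministic $O(\sqrt\mu)$-competitive algorithm.*

With *free migration*, a job may resume on any processor at no cost, but it may never run on two processors at once. In this model we obtain the exact leading constant. The algorithm raises the capacity kept on for a stream gradually as a deadline approaches, in the spirit of the energy-efficient anchors of [5]. It adds further capacity in proportion to the work of the current burst.

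**Theorem 11.** *With free migration, there is a deterministic $(\sqrt{\mu/6}+O(\mu^{1/4}))$-competitive algorithm. Every randomized algorithm has competitive factor at least $\sqrt{\mu/6}-O(1)$, whether it uses migration or restarts.*

## 5 Conclusion

When started jobs are bound to their processors, the optimal randomized factor against dedicated processors is $(1/4+o(1))\mu$. The trade-off of Chen et al. therefore cannot be improved in its dependence on $k/s$. The main question left open is the deterministic leading constant, which lies between $0.472$ and $1$. Since the threat in Lemma 2 consists of long urgent jobs, it would also be interesting to know how the trade-off depends on the largest permitted execution time.

## Appendix A: Problem Lower Bound

**Proof of Lemma 4.** Call a processor *late* if it holds a job at the end of the probe. If there is a third wave, also call it late if at time $t_3+C$ it holds a job with deadline at most $d+3C$.

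Lemma 2 applies at the end of the probe with deadline $d+6C$. It also applies at time $t_3+C$ with deadline $d+3C$. Indeed, by then the EDF schedules have finished everything except second-wave jobs, and these fit in $[d+3C,d+6C]$. So at most $2s$ processors are late.

Let the last wave have $\nu$ jobs, start $t^*$ and size $c$. Exactly $k-\nu$ processors were marked before it, so $\nu>k/4$. Call a processor *useful* if it is not late and executes a job of the last wave during $[t^*,t^*+c]$. We claim that at most $f\nu$ processors are useful.

*Case 1: the last wave is the first or the second.* Let $\gamma$ be its spacing. The probe ends at $t^*+c$, so a useful processor completes its job by then. The natural end of that job exceeds $t^*+c-\gamma$. The job was therefore started within time $\gamma$ of its arrival, and the processor is marked.

Suppose that the last wave is the second and that the processor was marked in the first. Its taken job cannot end before $e+\delta$, and its second-wave job arrives by time $e+\delta-2\gamma$. It cannot complete both by $t^*+c$, so it is late, a contradiction. Hence every useful processor was marked in the last wave. By the stopping rule there are at most $f\nu$ of these.

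*Case 2: the last wave is the third.* A useful processor executes its third-wave job throughout $[t_3,t_3+C]$.

If it was marked in the first wave, its taken job is unfinished at $t_3<e+\delta$. That job is then still unfinished at $t_3+C$, so the processor is late. If it was marked in the second wave, its taken job cannot end before $e'+\delta'+C$, so again it is late.

Hence useful processors are unmarked, and their number is less than $3k/4-(k-\nu)=\nu-k/4$. Neither stopping rule applied, so $\nu<(1-f)^2k$. This gives $(1-f)\nu<(1-f)^3k=k/4$, that is, $\nu-k/4<f\nu$. The claim follows.

During $[t^*,t^*+c]$, at most $(f\nu+2s)c$ work of the last wave is executed. The earlier waves contain at most $2\varepsilon kc$ work. The probe continues beyond $t^*+c$ for at most $\varepsilon c$ time, during which at most $\varepsilon kc$ work is executed. The probe releases at least $(1-\varepsilon)\nu c$ work. Since $\nu>k/4$ and $s=\varepsilon^3k$, the lemma follows. ∎

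**Proof of Theorem 5.** Each stream can execute all its jobs consecutively from time $n+2$, in order of arrival. So the streams satisfy (1), and $\mathrm{DED}\le k+\beta W$.

Let $N$ be the number of probes. Each releases at least $k\varepsilon^2C/2$ work, so
$$CN\le\frac{2W}{k\varepsilon^2}=\frac{2\varepsilon W}{s}. \tag{4}$$

At any time, at most $s$ processors execute jobs of probes that have already ended. Between probes and after the last probe, this follows from Lemma 2 because the EDF schedules are idle. During a probe with parameter $d$, all older jobs have deadlines at most $d$, and their EDF schedules are complete. The jobs of the current probe fit in $[d,d+3C]$, so Lemma 2 applies with deadline $d$.

No deadline exceeds $n+2+6CN$. By (4), the work executed outside its own probe is thus at most $s(n+2)+12\varepsilon W$.

At most $n+1$ probes end a stage, and each releases at most $3kC=\varepsilon s$ work. Lemma 4 applies to all other probes. Therefore
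$$W\le(f+O(\varepsilon))W+(1+\varepsilon)s(n+2),$$
which gives $W\le(4^{1/3}+O(\varepsilon))\,s(n+2)$.

By (4), the probes take total time at most $3CN=O(\varepsilon n)$. Hence there are at least $(1-O(\varepsilon))n$ pauses, and as many completed stages. A processor that is on during a stage is either woken during that stage or the preceding pause, or is on throughout that pause. So every completed stage costs at least $3k/4$.

Letting $n\to\infty$, the competitive factor is at least $\frac34\,4^{-1/3}\mu\,(1-O(\varepsilon))$. Finally, $\varepsilon\mu\le\mu^{2/3}$. ∎

## Appendix B: Online Scheduling

### B.1 The Analysis

**Proof of Lemma 6.** Let $t_1<\dots<t_n$ be the ends of the rounds being counted, and put $t_0=0$. In both (a) and (b), for each $m$ stream $i$ has a job whose window $[a_j,d_j]$ lies in $[t_{m-1},t_m+H]$.

An interval of length $y$ during which the optimal processor is on costs at least $1+y$. It can be covered by at most $1+y$ unit intervals. So at most $\mathrm{OPT}_i$ unit intervals together meet all $n$ windows.

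The interval $[t,t+1]$ meets the $m$-th window only if $t_{m-1}\le t+1$ and $t_m\ge t-H$. All such $m$ except the largest have $t_m\in[t-H,t+1]$. Their total number is therefore at most $(H+1)/T+2\le H/T+3$. ∎

**Proof of Lemma 7.** A home processor executes a subset of one stream by EDF, so Lemma 1 applies to it.

The counter increases only in rounds that start with $q<Q$, and then by less than $K$. Hence $q\le Q+K$ always, and a stream defers at most $(n+Q+K)u$ work in any $n$ consecutive rounds. Its buffer contains less than $u$ work at the start of a round. So at $n$ consecutive round ends, a spare processor receives at most $r(n+Q+K+1)u=(n+Q+K+1)T$ work.

Consider a flush at time $t$, and take the $n$ round ends from the start of the spare processor's current busy period up to $t$. The processor has already executed $(n-1)T$ work in this period. It therefore finishes all the jobs it has received by time $t+(Q+K+2)T=t+H-T$.

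A job flushed at $t$ either arrived in the last round with $d_j-a_j\ge H$, or remained in the buffer at time $t-T$. In both cases $d_j\ge t+H-T$. ∎

### B.2 Jobs That May Restart

**Proof of Theorem 10.** Use the same groups, rounds of length $T=\sqrt\mu$, and $u=T/r$. An arriving job is treated as follows.

- If $d_j-a_j<2T$, it goes home, and the home processor stays on at least until the round ends.
- Otherwise it enters its stream's buffer, provided that the original execution times in the buffer then total at most $u$.
- Otherwise it goes home.

A home processor is woken only when a job goes home. It executes those jobs by EDF. When it has none, it executes jobs from the buffer, which leave the buffer on completion. It turns off when it has neither kind of job, subject to the first rule.

At a round end $t$, a buffer containing a deadline less than $t+2T$ is flushed, and the spare processor executes its jobs from scratch. These jobs have deadlines at least $t+T$, and the whole group supplies at most $ru=T$ work. So all deadlines are met.

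The total busy time is at most $2W$. At a wake-up caused by the third rule, the arriving job and the buffer together contain more than $u$ work. All these jobs are finished or flushed before the home processor turns off. Hence there are at most $W/u$ such wake-ups.

By Lemma 6, the first rule and the flushes cost at most $5(T+2)\mathrm{DED}$ in wake-ups and standby. By (2), the total energy is at most $(2+(\mu+1)/T+5T+10)\,\mathrm{DED}=O(\sqrt\mu)\,\mathrm{DED}$. ∎

### B.3 Jobs That May Migrate

**Proof of the lower bound in Theorem 11.** Put
$$n=\left\lfloor\sqrt{3\mu/2}\right\rfloor,\qquad c_m=\frac3{\beta n}\sqrt{\frac mn}\quad(1\le m\le n).$$
Then $\sum_mc_m\le3$. Time consists of blocks $n,n-1,\dots,1$, in this order, followed by a tail of length $3$ that ends at the common deadline $d$. Block $m$ is a gap of length $1$ followed by $n$ slots of length $c_m/n$.

Draw $X_m$ uniformly and independently from $\{1,\dots,n\}$. At the start of each of the first $X_m$ slots of block $m$, every stream releases a job with execution time $c_m/n$. Every stream fits in the tail, and $\sum_m\sqrt{m/n}\le2n/3+1$. Hence
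$$\mathbb E[\mathrm{DED}]\le k\Big(1+\beta\,\frac{n+1}{2n}\sum_mc_m\Big)=k\,(2+O(1/n)).$$

Fix a deterministic algorithm and the input before block $m$. In the run with $X_m=n$, let $p_\nu$ be the number of processors that are on at some time in slot $\nu$. At the end $t$ of the block, every stream could release the urgent job $(t,d,d-t)$. So the unfinished work is at most $s(d-t)\le s(m+5)$, which gives
$$\frac{c_m}n\sum_\nu p_\nu\ge kc_m-s(m+5).$$

If $X_m=\nu$, the algorithm behaves as in that run until slot $\nu$ ends. It then spends at least $p_\nu$ in block $m$, since each of these processors is woken in the block or is on throughout its gap. Using $n^2\le3\mu/2$, its expected energy in the block is at least
$$k-\frac{s(m+5)}{c_m}\ \ge\ k-\frac k2\Big(\sqrt{\frac mn}+\frac5{\sqrt{mn}}\Big).$$

Summing over $m$ gives at least $k(2n/3-6)$. By averaging, the same bound holds for randomized algorithms. The competitive factor is thus at least $n/3-O(1)=\sqrt{\mu/6}-O(1)$. The argument counts only amounts of executed work, so it covers both migration and restarts. ∎

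**Proof of the upper bound in Theorem 11.** We treat each group separately, and $W$ and $\mathrm{DED}$ now refer to one group. Let $\rho=\sqrt{r/(6\beta)}\le\sqrt{(\mu+1)/6}$. If $\rho<16$, Theorem 9 suffices. Otherwise put
$$\alpha=\beta\rho,\qquad\varepsilon=\rho^{-1/2},\qquad\sigma=\frac{1-3\varepsilon}r,$$
$$g(\ell)=\max\Big\{0,\ 1-\sqrt{2\alpha\sigma\max\{0,\lfloor\ell\rfloor-3\}}\Big\}.$$
The function $g$ is non-increasing and equals $1$ for $\ell<4$. Also
$$\int_0^\infty g(\ell)\,d\ell\le4+\frac1{6\alpha\sigma}=4+\frac\rho{1-3\varepsilon}. \tag{5}$$

*Step 1: the common buffer.* Use rounds of length $1$. A job with $d_j-a_j\ge2$ enters a buffer common to the group if the work entering in the current round, including this job, is at most $\varepsilon$. All other jobs are *admitted*.

At a round end $t$, the buffer is flushed if it contains at least $\varepsilon$ work or a deadline less than $t+2$. A flush consists of at most $2\varepsilon$ work, and none of it is due before $t+1$.

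*Step 2: the rate of a stream.* Consider the admitted jobs of one stream, and let $R$ be their EDF schedule.

A *phase* begins when one of these jobs arrives outside a phase. Let $e(t)$ be the earliest deadline among those that have arrived in the phase by time $t$. The phase ends when $t=e(t)+1/\varepsilon$. Set $\varphi(t)=g(e(t)-t)$ during a phase and $\varphi(t)=0$ otherwise.

An *episode* is a maximal interval in which the stream has an admitted job that the algorithm has not finished. Let $A(t)$ be the admitted work that has arrived in the current episode, with $A(t)=0$ outside episodes. The stream's *rate* is
$$z(t)=\min\{1,\varphi(t)+\alpha A(t)\},$$
except that once $z$ reaches $1$ in an episode, it stays at $1$ until that episode ends. Since $\varphi=1$ just before a phase ends, the part of an episode in which $z<1$ lies within a single phase.

*Step 3: channels.* Each stream has a *main channel* of rate $z$ and a *side channel* of rate $\sigma$. The group has a *common channel* of rate $3\varepsilon$. If $Z$ is the sum of the main rates, all rates together total at most $1+Z$.

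Channels are served by time-sharing $\lceil1+Z\rceil$ processors, using McNaughton's wrap-around rule [14] periodically. In each period, this rule serves every channel for a fraction of time equal to its rate, and never on two processors at once. In particular, a channel of rate $1$ is always served.

An *event* is an arrival, a change of rate, the end of an episode, or a change of job in some schedule $R$. There are finitely many events. After the $p$-th event we use the period $2^{-p}\min\{\sigma,c_{\min}\}$, where $c_{\min}$ is the least execution time seen so far. On an interval between events, a channel loses at most one period relative to its rate. This gives the following property.

> **(P)** Suppose that a set $S$ of times meets each interval between consecutive events in an interval. Then the time for which a channel is served in $S$ is at least the integral of its rate over $S$, minus an error of at most $\sigma$. If $S$ starts no earlier than the arrival of job $j$, the error is also at most $c_j$.

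The common channel executes each flush in the next round. By (P) this is possible, because $3\varepsilon-\sigma\ge2\varepsilon$.

The *debt* of an admitted job is the work done on it by $R$ minus the work done on it by the algorithm. The main channel executes the job that $R$ is executing. Among the stream's other jobs with positive debt, the one with the earliest deadline runs whenever the side channel is served. It also runs whenever $R$ is idle and the main channel is served, using only one channel if both are served.

Debts are therefore never negative. During an episode, the stream does work whenever its main channel is served.

*Step 4: feasibility.* Suppose that an admitted job misses its deadline $d$. Let $\Delta(t)$ be the total debt of the jobs in its stream with deadlines at most $d$. Since $R$ is feasible, $\Delta(d)>0$. Let $t_1$ be the last time before $d$ at which $\Delta(t_1)=0$, and put $\ell=d-t_1$. The interval $(t_1,d]$ lies in one episode.

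Let $S$ be the set of times in $(t_1,d]$ at which $z<1$ and $R$ executes a job with deadline at most $d$. Only at these times can $\Delta$ grow. For $t\in S$, the job executed by $R$ arrived in the current phase, so $e(t)-t\le\ell$. Moreover, $A(t)\ge|S\cap(t_1,t]|$. Hence
$$1>z(t)\ge g(\ell)+\alpha\,|S\cap(t_1,t]|.$$
Since $S$ is nonempty, $g(\ell)<1$ and thus $\ell\ge4$. By (P), the debt added to $\Delta$ in $(t_1,d]$ is at most
$$\int_S(1-z)\,dt+\sigma\le\frac{(1-g(\ell))^2}{2\alpha}+\sigma\le\sigma(\ell-2).$$

A job of this episode can acquire debt only if $z<1$ just after its arrival. Such jobs contain less than $1/\alpha\le1$ work in total. So for at least $\ell-1$ time in $(t_1,d]$, the schedule $R$ executes none of them. At these times, $\Delta$ is repaid at unit speed whenever the side channel is served. By (P), at least $\sigma(\ell-1)-\sigma$ is repaid. Thus $\Delta(d)\le0$, a contradiction.

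*Step 5: switching the processors.* For each integer $p\ge1$, keep a flag that is set when $Z\ge p+1$ and cleared when $Z<p$. The number $m$ of set flags satisfies $Z-2<m\le Z$. Each setting of flag $p$ requires $Z$ to rise from $p$ to $p+1$. So the total increase of $m$ is at most the total increase of $Z$.

A round becomes *active* as soon as an episode is in progress or the common channel has work, and it stays active until it ends. We keep $m+3$ processors on at active times and $m$ otherwise, but never more than the group owns. This provides $\lceil1+Z\rceil$ processors whenever there is work to execute. If $U$ rounds become active, the energy is at most
$$\beta W+(\text{total increase of }Z)+\int Z\,dt+6U. \tag{6}$$

By Lemma 6, there are at most $W/\varepsilon+5\,\mathrm{DED}$ flushes. The same bound holds for the number of rounds in which a job is admitted.

Consider an active round that does not follow a flush, and suppose that no job is admitted in it or in the preceding round. Then some episode covers the whole preceding round, with $A$ constant. If $\alpha A<1$, then by (P) the main channel is served for at least $\alpha A-A\ge A$ time in that round, which would end the episode. So $z=1$ there, and one unit of work is executed. There are at most $W$ such rounds. Altogether, $U=O(\mathrm{DED}/\varepsilon)$.

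*Step 6: the energy.* Let stream $i$ have $N_i$ phases. In each phase, $\varphi$ rises by at most $1$ in total. So the total increase of $z$ is at most $N_i+\alpha W_i$.

If $e$ is the final value of $e(t)$ in a phase, then $\varphi(t)\le g(e-t)$ throughout that phase. By (P), the integral of $z$ over all episodes is at most $2W_i$. With (5) we obtain
$$\int z\,dt\le N_i\Big(\frac1\varepsilon+4+\frac\rho{1-3\varepsilon}\Big)+2W_i .$$

Each phase contains the whole window of a job with deadline $e$. The optimal processor for stream $i$ is on at some time in that window. It is then either turned off within the phase or stays on throughout $[e,e+1/\varepsilon)$. Hence $N_i$ is at most its number of wake-ups plus $\varepsilon$ times its total time on. This gives
$$\beta W_i+N_i\le(1+\varepsilon)\,\mathrm{OPT}_i .$$

Since $\alpha=\beta\rho$ and $\varepsilon\le1/4$, the energy (6) is at most
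$$\rho\,(1+O(\varepsilon))\sum_i(\beta W_i+N_i)+O(\mathrm{DED}/\varepsilon)\le\big(\rho+O(\sqrt\rho)\big)\,\mathrm{DED}.$$
Summing over the groups gives the factor $\sqrt{\mu/6}+O(\mu^{1/4})$. ∎
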